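# What Lasso-like Regularizers Reveal about Their Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust regression model of Yang and Xu turns a group-wise uncertainty set into a Lasso-like regularizer. We ask how much of the set can be read back from the regularizer. Within the model, the answer depends on the $\ell_p$ loss. With $n$ samples, $m$ features and $d=\min(n,m)$, an inequality between two regularizers forces an inclusion between their sets, up to a factor that we determine. It has order $d^{1/p-1/2}$ for $1<p<2$, is below $\sqrt{\pi/2}$ for $p=2$, has order $(\log d)^{1-1/p}$ for $2<p<\infty$, and equals $1$ for $p=\infty$. We then compare each set with the set of all disturbances that its regularizer guards against. For $1<p<\infty$ and $n\ge2$, the two coincide only for the standard Lasso, up to a linear change of variables. For the fused Lasso with $\ell_2$ loss, we compute their worst-case ratio exactly for every pair of tuning parameters. Its supremum is the golden ratio.

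## 1. Introduction

This paper studies the converse of the passage from robustness to regularization in linear regression. Given a design $X\in\mathbb R^{n\times m}$, a response $y\in\mathbb R^n$ and a set $U$ of possible errors in the design, robust regression solves

$$\min_{\beta\in\mathbb R^m}\ \max_{\Delta\in U}\ \|y-(X+\Delta)\beta\|_p. \tag{1}$$

For suitable $U$, this is a regularized regression. El Ghaoui & Lebret (1997) obtained the ridge penalty in this way, and Xu et al. (2010) obtained the Lasso. Yang & Xu (2013) introduced one family of sets that also yields the group Lassos (Yuan & Lin, 2006; Jacob et al., 2009), the fused Lasso (Tibshirani et al., 2005) and the generalized Lasso (Tibshirani & Taylor, 2011). They proposed to understand each algorithm through its uncertainty set.

That proposal raises a question: *is the uncertainty set a property of the algorithm?* Two sets of the family could be very different and have nearly the same regularizer. A set could also omit disturbances that the algorithm withstands. Such differences matter once the set is used with another predictor, because the first-order cost of robustness is the support function of $U$ at the gradient of the loss in $X$. Linear regression only produces gradients of rank one.

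The closest earlier work is Bertsimas & Copenhaver (2018). They showed that every norm regularizer arises from an induced-norm ball, and that for the Lasso this ball is the set of Xu et al. They also noted that all Schatten-norm balls give the ridge penalty, so arbitrary sets cannot be recovered from their regularizers. We know of no work that measures this ambiguity in the family of Yang and Xu, or decides when their sets are maximal.

Section 2 determines the ambiguity for every $p$. Section 3 proves that only the Lasso has a maximal set. Section 4 computes exactly how far the fused Lasso set is from maximal.

The tools come from Banach space theory. The comparison in Section 2 is an inequality of the type studied by Marcinkiewicz & Zygmund (1939). Averaging over Gaussian and stable vectors is the classical method for these inequalities, and $\sqrt{\pi/2}$ is the constant of the little Grothendieck theorem (see Pisier, 2012). For operators between Lebesgue spaces with fixed exponents, Defant & Junge (1997) found how the constants grow with the number of functions, which is our $n$. We adapt the method to overlapping groups and to operators defined only on subspaces, and find the joint dependence on $n$ and $m$. The nearest relatives of Section 3 are the characterization of $\ell_1$ among spaces with an unconditional basis (Lindenstrauss & Pełczyński, 1968) and the isometric study of 2-summing norms (Arias et al., 1995). Our characterization assumes no basis and uses only two-dimensional ranges.

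**Notations.** Throughout, $1/p+1/q=1$, $d=\min(n,m)$ and $[m]=\{1,\dots,m\}$. Matrix norms $\|\Delta\|_p$ are entrywise. We write $\Delta_j$ for a column and $\Delta_g$ for the columns in a group $g\subseteq[m]$. The support function of $U$ is $h_U(F)=\max_{\Delta\in U}\operatorname{tr}(F^\top\Delta)$. The matrix $J\in\mathbb R^{n\times m}$ has $d$ ones on its diagonal and zeros elsewhere.

## 2. Inverting the Robust Framework

This section compares two sets of the model through their regularizers.

### 2.1. Preliminary

Fix matrices $W_1,\dots,W_t\in\mathbb R^{m\times m}$, families $G_1,\dots,G_t$ of groups, each covering $[m]$, and bounds $c_{i,g}\ge0$. The associated *group-wise set* is

$$U=\Big\{\sum_{i=1}^t\Delta^{(i)}W_i\ \Big|\ \|\Delta^{(i)}_g\|_p\le c_{i,g}\ \ \forall i\in[t],\ g\in G_i\Big\}. \tag{2}$$

Define

$$N_i(x)=\max\{\alpha^\top x\mid \|\alpha_g\|_p\le c_{i,g}\ \forall g\in G_i\},\qquad \Omega_U(\beta)=\sum_{i=1}^tN_i(W_i\beta).$$

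**Theorem 1** (Yang & Xu, 2013, Theorem 3 and its proof)**.** *For all $z\in\mathbb R^n$ and $\beta\in\mathbb R^m$,*

$$\max_{\Delta\in U}\|z-\Delta\beta\|_p=\|z\|_p+\Omega_U(\beta). \tag{3}$$

Thus (1) is regression with regularizer $\Omega_U$. Each $N_i$ is a seminorm that depends only on the $|x_j|$ and is nondecreasing in them.

Let $w_{ij}^\top$ be the $j$th row of $W_i$. Maximizing first over the directions of the columns $\Delta^{(i)}_j$ and then over their lengths gives

$$h_U(F)=\sum_{i=1}^tN_i\big(\|Fw_{i1}\|_q,\dots,\|Fw_{im}\|_q\big). \tag{4}$$

Group-wise sets are compact and convex, so $U\subseteq\lambda U'$ if and only if $h_U\le\lambda h_{U'}$. The next lemma estimates $h_U$ from $\Omega_U$ alone.

**Lemma 1.** *Let $Y$ be the column space of $F$, and let $\eta$ be an integrable random vector in $\mathbb R^n$.*

*(a) If $\mathbb E|\eta^\top y|\ge a\|y\|_q$ on $Y$, then $\mathbb E\,\Omega_U(F^\top\eta)\ge a\,h_U(F)$.*

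*(b) If $\|\eta^\top y\|_{L_q}\le b\|y\|_q$ on $Y$, then $\mathbb E\,\Omega_U(F^\top\eta)\le b\,h_U(F)$.*

*Proof.* Fix $i$ and put $x=W_iF^\top\eta$, so that $x_j=\eta^\top Fw_{ij}$. Jensen's inequality gives $\mathbb EN_i(x)\ge N_i((\mathbb E|x_j|)_j)$, which proves (a).

For (b), choose measurably a maximizer $\alpha$ in the definition of $N_i(x)$, and put $\bar\alpha_j=\|\alpha_j\|_{L_p}$. The vector $\bar\alpha$ still satisfies $\|\bar\alpha_g\|_p\le c_{i,g}$. By Hölder's inequality,

$$\mathbb EN_i(x)\le\sum_j\bar\alpha_j\|x_j\|_{L_q}\le N_i\big((\|x_j\|_{L_q})_j\big).$$

Sum over $i$ and use (4). □

### 2.2. Main Results

Let $A_p(n,m)$ be the least $\lambda$ such that all group-wise sets $U,U'\subseteq\mathbb R^{n\times m}$ satisfy

$$\Omega_U\le\Omega_{U'}\quad\Longrightarrow\quad U\subseteq\lambda U'.$$

In particular, two sets with the same regularizer agree up to the factor $A_p(n,m)$.

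We begin with $p\ge2$. For $1<q\le2$, let $\theta_1,\theta_2,\dots$ be independent with characteristic function $e^{-|x|^q}$. Then $\sum_jy_j\theta_j$ has the law of $\|y\|_q\theta_1$, and $\mathbb E|\theta_1|=\frac2\pi\Gamma(1/p)$. For $q<2$,

$$\mathbb P(|\theta_1|^q>x)\sim C_q/x,\qquad C_q=\tfrac2\pi\Gamma(q)\sin(\pi q/2)$$

(see Samorodnitsky & Taqqu, 1994). Put

$$\kappa_q(k)=\frac{\mathbb E\|(\theta_1,\dots,\theta_k)\|_q}{k^{1/q}\,\mathbb E|\theta_1|}.$$

**Theorem 2.** *(a) For the $\ell_2$ loss,*

$$A_2(n,m)=\kappa_2(d)=\sqrt{\frac\pi d}\ \frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}.$$

*This is less than $\sqrt{\pi/2}$ and tends to it as $d\to\infty$.*

*(b) Let $2<p<\infty$. If $n\le m$, then $A_p(n,m)=\kappa_q(n)$. For arbitrary $n$ and $m$, as $d\to\infty$,*

$$A_p(n,m)=(1+o(1))\,\frac{\pi\,C_q^{1/q}}{2\,\Gamma(1/p)}\,(\ln d)^{1-1/p}.$$

*(c) $A_\infty(n,m)=1$.*

*The lower bounds are approached by pairs whose regularizers agree up to a factor arbitrarily close to one.*

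*Proof.* For (c), apply Lemma 1 with $\eta$ uniform on $\{ne_1,\dots,ne_n\}$, for which $a=b=1$. From now on, $1<q\le2$.

*Upper bounds.* Let $\theta=(\theta_1,\dots,\theta_k)$. Reweight its law by the density $\|\theta\|_q/\mathbb E\|\theta\|_q$, and let $\zeta=\theta/\|\theta\|_q$ under the new law. For $z\in\mathbb R^k$,

$$\mathbb E|\zeta^\top z|=\frac{\mathbb E|\theta_1|}{\mathbb E\|\theta\|_q}\,\|z\|_q,$$

where the expectations on the right use the original law. Given the $|\zeta_j|$, the signs of $\zeta$ are independent and uniform. Since $q\le2$ and $\mathbb E|\zeta_j|^q=1/k$,

$$\mathbb E|\zeta^\top z|^q\le\mathbb E\Big(\sum_j\zeta_j^2z_j^2\Big)^{q/2}\le\frac{\|z\|_q^q}{k}.$$

Fix $F$. Its column space $Y$ has dimension at most $d$. Suppose a linear map $T:Y\to\mathbb R^k$ satisfies $\|y\|_q\le\|Ty\|_q\le(1+\varepsilon)\|y\|_q$. Apply Lemma 1(a) to $U$ and Lemma 1(b) to $U'$, with $\eta=T^\top\zeta$. If $\Omega_U\le\Omega_{U'}$, this gives

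$$h_U(F)\le(1+\varepsilon)\,\kappa_q(k)\,h_{U'}(F). \tag{5}$$

We may always take $k=n$ and $\varepsilon=0$. For $q=2$ we may take $k=d$ and $\varepsilon=0$. For $1<q<2$, $d\ge2$ and any $\varepsilon>0$, Bourgain et al. (1989) proved that such a map exists with $k=\lceil C(q,\varepsilon)\,d\ln^3d\rceil$.

*Lower bound.* Let $U'=\{\Delta\mid\|\Delta\|_p\le1\}$. Then $\Omega_{U'}=\|\cdot\|_q$ and $h_{U'}(J)=d^{1/q}$.

Let $U_t$ use $t$ matrices $W_i$ whose entries are independent copies of $\theta_1$, with singleton groups and all bounds equal to $1/(tm\,\mathbb E|\theta_1|)$. By the law of large numbers, almost surely $\Omega_{U_t}\to\|\cdot\|_q$ on a countable dense set. By convexity, the convergence is uniform on the unit sphere. By (4), almost surely $h_{U_t}(J)\to d^{1/q}\kappa_q(d)$ as well. Rescaling $U_t$ by factors tending to one gives $A_p(n,m)\ge\kappa_q(d)$, and also the last sentence of the theorem.

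*Evaluation of $\kappa_q$.* For $q=2$, the claims follow from the mean of the chi distribution. For $q<2$, put

$$R_k=\frac1{k\ln k}\sum_{j\le k}|\theta_j|^q.$$

The weak law for tails $C_q/x$ gives $R_k\to C_q$ in probability. Truncation at $xk\ln k$ and Markov's inequality give $\mathbb P(R_k\ge x)\le C(1+\ln x)/x$ for $x\ge1$ and $k\ge3$. Hence $R_k^{1/q}$ is uniformly integrable, and

$$\kappa_q(k)\sim (C_q\ln k)^{1/q}/\,\mathbb E|\theta_1|.$$

In (5) we can take $\ln k\sim\ln d$ for each fixed $\varepsilon$. Letting $\varepsilon\to0$ completes (b). □

So for the $\ell_2$ loss, the regularizer fixes the set to within 26 percent, whatever the groups, overlaps and dimensions. For $p<2$, the ambiguity is polynomial.

**Theorem 3.** *Let $1\le p<2$ and $s=\min\{q,\,d,\,\ln(em)\}$. For a universal constant $c>0$,*

$$c\,\sqrt s\,d^{1/p-1/2}\le A_p(n,m)\le3\sqrt s\,d^{1/p-1/2}.$$

*In particular, for least absolute deviations with $n\ge m\ge2$, the factor has order $\sqrt{m\log m}$.*

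*Proof. Upper bound.* Fix $F$, and let $Y$ be a $d$-dimensional subspace containing its columns. By the theorem of Lewis (1978), or John's theorem when $q=\infty$, the space $Y$ has a Euclidean norm with

$$\|y\|_q\le|y|\le d^{1/p-1/2}\|y\|_q.$$

Let $u$ be uniform on its unit sphere, and define $\eta$ by $\eta^\top y=\sqrt d\,\langle u,y\rangle$ on $Y$. Comparison with a Gaussian vector, together with $|\eta^\top y|\le\sqrt d\,|y|$, gives

$$\mathbb E|\eta^\top y|\ge\sqrt{2/\pi}\,|y|,\qquad\|\eta^\top y\|_{L_\rho}\le\sqrt{\min(\rho,d)}\,|y|\quad(2\le\rho\le\infty).$$

Thus Lemma 1 holds with $a=\sqrt{2/\pi}$ and $b=\sqrt{\min(q,d)}\,d^{1/p-1/2}$.

Taking $\rho=2\ln(em)$, we also get, for any $m$ nonzero vectors $y_j\in Y$,

$$\mathbb E\max_j\frac{|\eta^\top y_j|}{|y_j|}\le m^{1/\rho}\sqrt\rho\le\sqrt{2e\ln(em)}.$$

Each $N_i$ is monotone and has $m$ arguments. So the conclusion of Lemma 1(b) also holds with $b=\sqrt{2e\ln(em)}\,d^{1/p-1/2}$. The smaller value of $b/a$ is at most $\sqrt{\pi es}\,d^{1/p-1/2}$, and $\sqrt{\pi e}<3$.

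*Lower bound.* Let the $W_i$ run over all $t=2^{md}$ matrices with entries $\pm1$ in the first $d$ columns and zeros elsewhere. Give each the single group $[m]$ and the bound $1/t$. The resulting set $U'$ satisfies

$$\Omega_{U'}(\beta)=\mathbb E\|W\beta\|_q,\qquad h_{U'}(J)=(md)^{1/q},$$

where $W$ is uniform among these matrices.

Put $M=\Omega_{U'}(1,\dots,1)$. The function $\Omega_{U'}$ is convex and invariant under sign changes and permutations of the first $d$ coordinates. Therefore

$$\Omega_{U'}(\beta)\ge\frac Md\sum_{j\le d}|\beta_j|.$$

The right side is the regularizer of a Lasso set $U$ with $h_U(J)=M$. Hence $A_p(n,m)\ge M/(md)^{1/q}$.

Now $M=\mathbb E\|(S_1,\dots,S_m)\|_q$, where the $S_j$ are independent sums of $d$ random signs. The standard lower bound on binomial tails gives a universal $c_0>0$ with $\mathbb P(|S_j|\ge c_0\sqrt{sd})\ge e^{-s}$ for $1\le s\le d$. The number $B$ of indices for which this event occurs is binomial, with mean at least $me^{-s}\ge1/e$. By the Paley–Zygmund inequality, $B>me^{-s}/2$ with probability at least $1/15$. Since $s\le q$,

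$$M\ge\frac{c_0}{30e}\,m^{1/q}\sqrt{sd}.\qquad\square$$

**Remark.** The factor $d^{1/p-1/2}$ persists when the two regularizers are arbitrarily close. Let $D$ be diagonal with independent entries, where $D_{jj}^q$ is positive $(2/q)$-stable. For $q=\infty$, take $\mathbb P(D_{jj}\le x)=e^{-1/x^2}$. After normalization, $\mathbb E\|Dx\|_q=\|x\|_2$ for all $x$.

Let $O$ be orthogonal with rows $o_j^\top$, and average independent copies of $\{\Delta DO\mid\|\Delta\|_p\le1\}$. The regularizers tend to $\|\beta\|_2$ for every $O$. By (4), the support functions tend to $(\sum_j\|Fo_j\|_q^2)^{1/2}$. If $d$ is a power of two, the value at $J$ is $d^{1/2}$ for $O=I$, and $d^{1/q}$ when $O$ has a normalized Hadamard matrix as its leading $d\times d$ block.

Two parts of the model have no ambiguity.

**Corollary 1** (Group Lassos)**.** *If all $W_i=I$ and $\Omega_U$ is a norm with dual norm $\Omega_U^*$, then*

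$$U=\{\Delta\mid\Omega_U^*(\|\Delta_1\|_p,\dots,\|\Delta_m\|_p)\le1\}.$$

*Proof.* Both sides are compact and convex, with support function $\Omega_U(\|F_1\|_q,\dots,\|F_m\|_q)$. □

**Corollary 2** (Generalized Lasso)**.** *If $2\le p<\infty$ and all groups of $U'$ are singletons, then $\Omega_U\le\Omega_{U'}$ implies $U\subseteq U'$.*

*Proof.* Use Lemma 1(a) with $\eta=(\theta_1,\dots,\theta_n)$. It is an equality for $U'$, whose $N_i$ are weighted $\ell_1$ seminorms. □

## 3. Maximal Uncertainty Sets

Yang and Xu also allow the bounds $c_{i,g}$ to range jointly over a convex set, which we take to be compact. These coupled sets, as well as the sets (2), have the form

$$U=\Big\{\sum_{j=1}^kz_jw_j^\top\ \Big|\ (\|z_1\|_p,\dots,\|z_k\|_p)\in C\Big\},\qquad\Omega_U(\beta)=\max_{c\in C}\sum_{j=1}^kc_j|w_j^\top\beta|. \tag{6}$$

Here the $w_j^\top$ list the rows of all the $W_i$, and $C\subset\mathbb R_+^k$ is compact. Identity (3) holds, by aligning every $z_j$ with $\pm z$. Lemma 1(a) uses only Jensen's inequality, so it and Corollary 2 remain valid for such $U$.

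Theorem 2 does not survive coupling. Let the $w_j$ be all sign vectors and let $C=\{c\ge0\mid\sum_jc_j\le1\}$. Then $\Omega_U=\|\cdot\|_1$ and $h_U(J)=d^{1/q}$, whereas the usual Lasso set has $h(J)=d$.

Among all sets that satisfy (3) with a given regularizer, there is a largest one:

$$U^{\max}=\{\Delta\mid\|\Delta\beta\|_p\le\Omega_U(\beta)\ \ \forall\beta\}.$$

This is the induced-norm ball of Bertsimas & Copenhaver (2018). Taking $z=0$ in (3) shows that it contains every other such set. It consists of the disturbances that can be added to $U$ without changing the objective of (1) for any data.

**Theorem 4.** *Let $1<p<\infty$ and $n\ge2$, and let $U\ne\{0\}$ have the form (6). Then $U=U^{\max}$ if and only if*

$$U=\{ZW\mid\|Z_j\|_p\le1\ \ \forall j\}$$

*for a matrix $W$ with linearly independent rows. In that case $\Omega_U(\beta)=\|W\beta\|_1$.*

*Proof.* Write $\Omega=\Omega_U$, and discard each $w_j$ for which $c_j$ vanishes on $C$. The remaining $w_j$, and all rows of matrices in $U^{\max}$, are orthogonal to the kernel of $\Omega$. Restricting to the orthogonal complement of this kernel, we may assume that $\Omega$ is a norm.

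If $\Omega(\beta)=\|W\beta\|_1$ with $W$ invertible, then $\Delta\in U^{\max}$ exactly when the columns of $\Delta W^{-1}$ have norm at most one. This proves sufficiency. For necessity, assume $U=U^{\max}$. It is enough to show that $\Omega$ has this form.

Let $\Delta=\sum_jz_jw_j^\top$ be as in (6). Call $x$ a *contact point* of $\Delta$ if $\|\Delta x\|_p=\Omega(x)=1$. At a contact point,

$$1=\Big\|\sum_j(w_j^\top x)z_j\Big\|_p\le\sum_j|w_j^\top x|\,\|z_j\|_p\le1. \tag{7}$$

The $\ell_p$ norm is strictly convex, so

$$z_j\text{ is a multiple of }\Delta x\text{ whenever }w_j^\top x\ne0. \tag{8}$$

*Step 1: the unit ball $B$ of $\Omega$ is a polytope.* Let $V$ consist of the $x$ with $\Omega(x)=1$ for which $\{w_j\mid w_j^\top x=0\}$ spans $x^\perp$. This set is finite and symmetric. We claim that every maximizer over $B$ of a Euclidean norm $|\cdot|$ lies in $V$.

Scale $|\cdot|$ so that its maximum is $1$, attained at $x$, and write $\langle\cdot,\cdot\rangle$ for its inner product. Let $a$ maximize $\|\cdot\|_p$ on the $\ell_2$ unit sphere of $\mathbb R^n$, and let $a'$ be an $\ell_2$ unit vector orthogonal to $a$. For any $v$ with $|v|=1$ and $\langle v,x\rangle=0$, define

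$$\Delta\beta=\frac{\langle x,\beta\rangle\,a+\langle v,\beta\rangle\,a'}{\|a\|_p}.$$

Then $\|\Delta\beta\|_p\le|\beta|\le\Omega(\beta)$, so $\Delta\in U$. The point $x$ is a contact point, and $\Delta x$ is parallel to $a$. By (8), $a'^\top z_j=0$ whenever $w_j^\top x\ne0$.

Hence the functional $\langle v,\cdot\rangle=\|a\|_p\,a'^\top\Delta$ is a linear combination of those $w_j^\top$ that vanish at $x$. As $v$ varies, these functionals span all functionals that vanish at $x$. So $x\in V$, as claimed.

If $B\ne\operatorname{conv}V$, some linear functional $f$ has $\max_B|f|>\max_V|f|$. For small $\varepsilon>0$, the Euclidean norm $(f(\beta)^2+\varepsilon\|\beta\|_2^2)^{1/2}$ then contradicts the claim. Thus $B=\operatorname{conv}V$.

*Step 2: the polytope is a cross-polytope.* Write $V=\{\pm x_1,\dots,\pm x_N\}$ without repetitions. Choose $b\in\mathbb R^m$ so that the numbers $|b^\top x_l|$ are distinct and less than $1$. The set

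$$\{f\in\mathbb R^m\mid|f^\top x_l|^p\le1-|b^\top x_l|^p\ \ \forall l\}$$

is a nonempty bounded polytope. At one of its vertices $f$, equality holds for $m$ linearly independent points, say $x_1,\dots,x_m$.

Let $\Delta$ have rows $f^\top,b^\top,0,\dots,0$. By Step 1, $\Delta\in U^{\max}=U$, and $x_1,\dots,x_m$ are contact points. Their images are unit vectors whose second coordinates have distinct absolute values, so no two images are parallel.

By (8), each $j$ with $z_j\ne0$ has $w_j^\top x_l\ne0$ for at most one $l\le m$. Using (7), for every $\gamma\in\mathbb R^m$,

$$\Omega\Big(\sum_l\gamma_lx_l\Big)\ge\sum_j\|z_j\|_p\Big|\sum_l\gamma_l\,w_j^\top x_l\Big|=\sum_l|\gamma_l|\sum_j\|z_j\|_p\,|w_j^\top x_l|=\|\gamma\|_1.$$

The triangle inequality gives the reverse bound. Hence $\Omega(\beta)=\|W\beta\|_1$ with $W=(x_1,\dots,x_m)^{-1}$. □

Every other algorithm of the model therefore withstands disturbances outside its set, even with two samples. For group penalties the excess can be large.

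**Corollary 3** (Excess for Group Lassos)**.** *In the setting of Corollary 1, let $p\ge2$, $n\ge m$ and $\omega_j=\Omega_U(e_j)$. The least $\lambda$ with $U^{\max}\subseteq\lambda U$ is $\Omega_U^*(\omega)$. For the non-overlapping group Lasso, this equals $\max_g|g|^{1/p}$.*

*Proof.* Every $\Delta\in U^{\max}$ has $\|\Delta_j\|_p\le\omega_j$, so Corollary 1 gives the upper bound.

Conversely, $N_i(e_j)=\min_{g\ni j}c_{i,g}$. So if $\|u\|_p\le1$, the vector $(N_i(e_j)u_j)_j$ is feasible in the definition of $N_i$. It follows that

$$\Omega_U(\beta)\ge\|(\omega_j\beta_j)_j\|_q\ge\|(\omega_j\beta_j)_j\|_p.$$

Hence $J\operatorname{diag}(\omega)$ lies in $U^{\max}$, and it attains the bound. □

## 4. Fused Lasso

In this section $p=2$ and

$$\Omega(\beta)=\lambda_1\sum_{j=1}^m|\beta_j|+\lambda_2\sum_{j=1}^{m-1}|\beta_j-\beta_{j+1}|,\qquad\lambda_1,\lambda_2>0.$$

The set $U$ of Yang & Xu (2013, Corollary 5) consists of the matrices with columns

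$$\Delta_j=u_j+v_j-v_{j-1},\qquad\|u_j\|_2\le\lambda_1,\quad\|v_j\|_2\le\lambda_2,\quad v_0=v_m=0. \tag{9}$$

By Corollary 2, it contains every set of the form (6) with this regularizer. No other choice within the model can therefore reduce the following constant.

**Theorem 5.** *Put $r=\lambda_2/\lambda_1$, and let $\Lambda(r)$ be the least $\lambda$ such that $U^{\max}\subseteq\lambda U$ for all $n$ and $m$. Then*

$$\Lambda(r)^2=\max_{\tau>0}\frac{\Phi(\tau)}{\tau^2+r^2},\qquad\Phi(\tau)=\tau^2+2r^2+\frac{4r\tau^2-2r^2}{\sqrt{1+4\tau^2}}.$$

*Moreover, $\Lambda(r)<\varphi=\frac{1+\sqrt5}2$, and $\Lambda(r)\to\varphi$ as $r\to\infty$.*

The proof finds one disturbance that is worst for all dimensions at once. Its partial sums form a discrete helix in the sense of von Neumann & Schoenberg (1941). We transfer its decomposition to every other disturbance by the theorem of Kirszbraun (1934): a 1-Lipschitz map from a subset of a Hilbert space to $\mathbb R^n$ has a 1-Lipschitz extension to the whole space. Using this theorem for Lipschitz approximation is a known device (see Benyamini & Lindenstrauss, 2000).

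*Proof.* Scale so that $\lambda_1=1$. Splitting the positive and negative level sets of $\beta$ into maximal intervals gives $\beta=\sum_Ib_I1_I$ with $\Omega(\beta)=\sum_I|b_I|\,\Omega(1_I)$. Hence

$$\Delta\in U^{\max}\iff\Big\|\sum_{j\in I}\Delta_j\Big\|_2\le\Omega(1_I)\ \text{ for every interval }I\subseteq[m]. \tag{10}$$

Here $\Omega(1_I)$ is $|I|$, plus $r$ for each side of $I$ that does not reach the boundary of $[m]$.

*Step 1: the extremal disturbance.* On $[-\pi,\pi]$, put

$$\sigma(x)=|1-e^{\mathrm ix}|^2,\qquad d\nu=\delta_0+\big(4r+2r^2\sigma(x)\big)\frac{dx}{2\pi}.$$

Regard the complex space $L_2(\nu)$ as a real Hilbert space, and let $\chi_j(x)=e^{\mathrm ijx}$ for $j\in\mathbb Z$. Any $k$ consecutive $\chi_j$ have Gram matrix

$$G=\mathbf 1\mathbf 1^\top+4rI+2r^2L,$$

where $L$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Since $\mathbf 1^\top L\mathbf 1=2$,

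$$\|\chi_{j+1}+\dots+\chi_{j+k}\|=k+2r\qquad(k\ge1). \tag{11}$$

For $\tau>0$, define

$$\tilde u_j=\frac{\chi_j}{1+\tau^2\sigma},\qquad\tilde v_j=\frac{\tau^2(1-e^{\mathrm ix})\,\chi_j}{1+\tau^2\sigma}.$$

Then $\chi_j=\tilde u_j+\tilde v_j-\tilde v_{j-1}$, and the norms $\|\tilde u_j\|$ and $\|\tilde v_j\|$ do not depend on $j$. Writing

$$\mu=\int_{-\pi}^{\pi}\frac{dx}{2\pi(1+\tau^2\sigma)}=\frac1{\sqrt{1+4\tau^2}},$$

we have

$$\tau^2\|\tilde u_j\|^2+\|\tilde v_j\|^2=\int\frac{\tau^2\,d\nu}{1+\tau^2\sigma}=\tau^2+4r\tau^2\mu+2r^2(1-\mu)=\Phi(\tau).$$

As $\tau$ runs from $0$ to $\infty$, the norm $\|\tilde u_j\|$ stays in $[1,1+2r]$. The norm $\|\tilde v_j\|$ increases continuously from $0$ to $\infty$, because $\int dx/\sigma=\infty$. So some $\tau_*$ satisfies $\|\tilde v_j\|=r\|\tilde u_j\|$. For this choice,

$$\|\tilde u_j\|=\lambda_*,\qquad\|\tilde v_j\|=\lambda_*r,\qquad\lambda_*^2=\frac{\Phi(\tau_*)}{\tau_*^2+r^2}.$$

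*Step 2: $\Lambda(r)\le\lambda_*$.* Let $\Delta\in U^{\max}$. Extend its columns to $j\in\mathbb Z$ by $\Delta_{1-j}=\Delta_j=\Delta_{j+2m}$. The extended sequence consists of blocks of length $m$, each a copy or mirror image of the original.

Cut an interval of $k$ integers at the block boundaries, and apply (10) to each piece. At most two sides of the pieces lie inside blocks. So the columns in the interval have a sum of norm at most $k+2r$.

Define partial sums by $S_0=0$, $S_j-S_{j-1}=\Delta_j$, and by $P_0=0$, $P_j-P_{j-1}=\chi_j$. By (11), the map $P_j\mapsto S_j$ is 1-Lipschitz. Let $f$ be a Kirszbraun extension, and put $v_j=S_j-f(P_j-\tilde v_j)$. Then, for all $j\in\mathbb Z$,

$$\|v_j\|_2\le\|\tilde v_j\|=\lambda_*r,\qquad\|\Delta_j-v_j+v_{j-1}\|_2\le\|\tilde u_j\|=\lambda_*. \tag{12}$$

It remains to arrange $v_0=v_m=0$. The sequences satisfying (12) form a convex set that is compact in the product topology. This set is invariant under the shift by $2m$ and under the reflection $v_j\mapsto-v_{-j}$.

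A limit point of the Cesàro averages of shifts is a $2m$-periodic solution. Averaging it with its reflection gives a solution that is both periodic and odd, so that $v_0=v_m=0$. By (9), $\Delta\in\lambda_*U$.

*Step 3: $\Lambda(r)^2\ge\Phi(\tau)/(\tau^2+r^2)$ for every $\tau>0$.* Realize $\chi_1,\dots,\chi_k$ isometrically as the columns of a real $k\times k$ matrix $M$. Form $\Delta$ by adding $\lceil2r\rceil$ zero columns on each side. An interval $I$ that contains $h\ge1$ columns of $M$ has $\Omega(1_I)\ge h+2r$. So $\Delta\in U^{\max}$, by (10) and (11).

Suppose $\Delta\in\lambda U$. Restricting (9) to the columns of $M$ gives $M=M_1+M_2D^\top$. Here $D$ is the $k\times(k+1)$ difference matrix, and the columns of $M_1$ and $M_2$ have norms at most $\lambda$ and $\lambda r$ respectively. Equivalently,

$$M=(\tau M_1,\ M_2)\,Q,\qquad Q=\begin{pmatrix}\tau^{-1}I\\D^\top\end{pmatrix},\qquad Q^\top Q=\tau^{-2}I+L.$$

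Since $Q(Q^\top Q)^{-1}Q^\top$ is an orthogonal projection and $M^\top M=G$,

$$\tau^2\operatorname{tr}\big[(I+\tau^2L)^{-1}G\big]\le\tau^2\|M_1\|_2^2+\|M_2\|_2^2\le\lambda^2\big(k\tau^2+(k+1)r^2\big).$$

Divide by $k$ and let $k\to\infty$. Jensen's inequality gives

$$\tfrac1k\mathbf 1^\top(I+\tau^2L)^{-1}\mathbf 1\ge(1+2\tau^2/k)^{-1}\to1.$$

The eigenvalues of $L$ are $\sigma(\pi j/(k+1))$ for $j\in[k]$, so

$$\tfrac1k\operatorname{tr}(I+\tau^2L)^{-1}\to\mu,\qquad\tfrac1k\operatorname{tr}\big[\tau^2L(I+\tau^2L)^{-1}\big]\to1-\mu.$$

Taking $\lambda=\Lambda(r)$ yields $\Phi(\tau)\le\Lambda(r)^2(\tau^2+r^2)$. With Step 2, this proves the formula, and the maximum is attained at $\tau_*$.

*Step 4: the golden ratio.* Since $0<\mu<1/(2\tau)$,

$$\Phi(\tau)<\tau^2+2r\tau+2r^2\le\varphi^2(\tau^2+r^2).$$

The second inequality holds because $\varphi^2$ is the top eigenvalue of $\begin{pmatrix}1&1\\1&2\end{pmatrix}$. Thus $\Lambda(r)<\varphi$. At $\tau=r/\varphi$ the second inequality is an equality, and the two sides of the first have ratio tending to one as $r\to\infty$. □

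**Remark.** With arbitrary weights $c_j$ on $|\beta_j|$ and $c_j'$ on $|\beta_j-\beta_{j+1}|$, we still have $U^{\max}\subseteq\sqrt3\,U$. Put $c_0'=c_m'=0$, $t_j=c_1+\dots+c_j$ and $P_j=(t_j,\,c_j'e_j)$. For $\Delta\in U^{\max}$ and $0\le i<j\le m$,

$$\|S_j-S_i\|_2\le(t_j-t_i)+c_i'+c_j'\le\sqrt3\,\|P_j-P_i\|_2.$$

Extend $P_j\mapsto S_j$ to a $\sqrt3$-Lipschitz map $f$, and take $v_j=S_j-f(t_j,0)$.

## 5. Conclusions

We asked whether the uncertainty sets of Yang and Xu are properties of the algorithms they represent. For uncoupled sets and the $\ell_2$ loss they are, up to a factor $\sqrt{\pi/2}$. No other finite $p$ admits a dimension-free comparison. For $1<p<\infty$, the set contains every disturbance that the algorithm withstands only in the case of the Lasso. For the group Lasso the excess grows with the group size, while for the fused Lasso it stays below the golden ratio.

Three questions remain. Our lower bounds in Section 2 do not use exactly equal regularizers, and exact equality might allow smaller constants. For $2<p<\infty$ and $n>m$, we know $A_p(n,m)$ only asymptotically. For the fused Lasso with arbitrary weights, the best constant lies between $\varphi$ and $\sqrt3$.
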